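# Max-Min Fair Rate Control When Switches Disagree about MCRs

Claude

*Autonomous unpublished manuscript*

## Abstract

There are several accepted rules for sharing a link among sessions that have minimum cell rates (MCRs). We ask what happens when a few *foreign* links use a different rule from the rest of the network. For any two rules that differ, we show that networks with $m$ foreign links can reproduce the fixed points of any $m$-dimensional piecewise linear circuit. For the three standard rules, an exact equilibrium can be computed in polynomial time when $m=1$. When $m=2$, it is PPAD-hard even to find rates within a fixed distance of an equilibrium.

The same boundary governs synchronous stochastic approximation without delays and with bounded i.i.d. noise. With one foreign link, the iterates approach the set of equilibria if that link uses an asymptotically smaller gain than the common gain of the others. For any two standard rules we give a 24-link network, with two foreign links, in which no deterministic Robbins-Monro gains make the rates converge when the noise has a density. Its only equilibrium is also unstable under all smooth link controllers that are linearly stable and achieve full utilisation in isolation. If no route has more than two links, a common gain works for every mixture of rules.

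## I. Introduction

In explicit rate control of ABR traffic, each link offers a rate to every session that crosses it, and a source adopts the smallest offer on its route. When the sessions have different MCRs, a link must decide how its offers depend on them. It can offer the larger of the MCR and a common share, add a common share to the MCR, or make offers proportional to the MCR [1].

Abraham and Kumar [2] adopted the first rule. They wrote the fair allocation in terms of the root of a vector equation with one control parameter per link, and proved that a stochastic approximation algorithm finds it when the capacities are noisy; see also [3]. Vandalore et al. [18] treated a weighted family of rules. In these analyses all the links apply the same rule. Yet, as [2] observes, the switch algorithm is left to the vendor. A network assembled from several vendors' switches need not have a single notion of fairness.

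Heterogeneity is known to cause difficulties. Kayali et al. [8] found unfairness when different explicit rate algorithms are combined. Tang et al. [17] found multiple equilibria when sources react to different congestion prices. Godfrey et al. [7] showed that the queueing policies of routers can produce oscillations. Bonald and Roberts [4] gave a multi-resource allocation with resource-dependent weights that is not unique. On the computational side, Kintali et al. [9] proved that finding a fractional stable hypergraph matching is PPAD-complete. That problem can be read as bandwidth sharing in which every link has its own priority order. These results do not say how little disagreement is enough to cause trouble, or when a better algorithm can remove it.

We answer both questions for the synchronous model of [2]. The results for the standard rules are summarised in Table I. The negative entries are worst-case statements, and they need only two MCR values, three links per route and three sessions per link.

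| Foreign links | Equilibrium rate vectors | Finding one | Stochastic approximation |
|---|---|---|---|
| 0 (classical case) | one | polynomial | a common gain works |
| 1 | possibly exponentially many | polynomial | a common gain can fail; slowing the foreign link works |
| 2 | possibly exponentially many | PPAD-complete | all deterministic Robbins-Monro gains can fail |

TABLE I. THE EFFECT OF THE NUMBER OF FOREIGN LINKS.

The complexity results use Mehta's theorem that piecewise linear fixed point problems become hard in dimension two [14]. Our contribution is to show that each foreign link supplies one such dimension, however slightly its rule differs from the others.

## II. Fair Allocation with Link-Dependent Rules

### A. The Model and Notation

Let $\mathcal L$ and $\mathcal S$ be the finite sets of links and sessions. Session $s$ has MCR $\mu_s$ and a nonempty route $\mathcal L_s\subset\mathcal L$. Access links of unlimited capacity are not counted. Link $l$ has mean available capacity $C_l$ and carries a set $\mathcal S_l$ of $n_l\ge1$ sessions, with $\sum_{s\in\mathcal S_l}\mu_s<C_l$. We write $[x]_a^b=\min(b,\max(a,x))$.

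**Definition II.1:** A **rule** is a function $\phi(\mu,\eta)$ that gives the rate offered to a session with MCR $\mu$ when the link control parameter is $\eta\ge0$. For each MCR in use, it is locally Lipschitz, nondecreasing and unbounded in $\eta$, and $\phi(\mu,0)=\mu$. The **standard rules** are

$$\max(\mu,\eta),\qquad \mu+\eta,\qquad \mu(1+\eta),$$

where the last requires $\mu>0$.

This description resembles Young's parametric division methods [19]. If link $l$ uses the rule $\phi_l$, the session rates and link flows are

$$r_s(\eta)=\min_{l\in\mathcal L_s}\phi_l(\mu_s,\eta_l),\qquad f_l(\eta)=\sum_{s\in\mathcal S_l}r_s(\eta). \tag{1}$$

The parameter $\eta_l$ lies in $[0,H_l]$, where the ceiling $H_l$ satisfies $\phi_l(\mu_s,H_l)>C_l$ for all $s\in\mathcal S_l$.

**Definition II.2:** The vector $\eta$ is an **equilibrium** if every link has $f_l(\eta)\le C_l$, with equality whenever $\eta_l<H_l$.

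Since $f_l<C_l$ when $\eta_l=0$, the equilibria are the fixed points of

$$\eta\mapsto\big([\eta_l+C_l-f_l(\eta)]_0^{H_l}\big)_{l\in\mathcal L}, \tag{2}$$

and one exists by Brouwer's theorem. At an equilibrium, we call a link that attains the minimum in (1) a *bottleneck* of $s$. Its offer is at most $C_l$, so $\eta_l<H_l$ and the link is saturated. When all links use $\max(\mu,\eta)$, the equilibrium rates are the max-min fair rates of [2].

### B. Rules That Differ

Given two MCRs and a total that exceeds their sum, a rule determines a unique pair of offers with that total. We call this pair a *split*.

**Definition II.3:** Two rules **differ** if they give different splits for some two MCRs and some total.

The standard rules differ pairwise. With MCRs 1 and 2, they split a total of 9 as $(4.5,4.5)$, $(4,5)$ and $(3,6)$.

Rules that do not differ are interchangeable. Suppose they offered the same total to the sessions of a link, but not the same individual rates. Then one session would get more under the first rule and another would get less. This would give two incomparable points on their common monotone curve of splits, which is impossible.

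We say that a network has $m$ **foreign** links if all the other links, called **native**, use one rule $\phi$.

For an example we borrow a topology from [17]. Links 1 and 3 have capacity 20 and use $\max(\mu,\eta)$. Link 2 has capacity 33 and uses $\mu+\eta$. Two sessions with MCR 9 have routes $\{1,2\}$ and $\{2,3\}$, and a session with MCR 0 uses all three links. The vectors $\eta=(10,H_2,10)$, $(13,7,13)$ and $(H_1,5,H_3)$ are all equilibria. Their rates are $(10,10,10)$, $(13,13,7)$ and $(14,14,5)$.

## III. Equilibria as the Fixed Points of a Circuit

We first reduce a network with $m$ foreign links to an $m$-dimensional problem, and then go in the opposite direction. The proofs are in Appendix A.

### A. From Networks to Fixed Points

**Lemma III.1:** Fix the vector $\theta$ of foreign link parameters. The native parameters can be chosen so that Definition II.2 holds at every native link. All such choices give the same rate vector $R(\theta)$, and $R$ is continuous.

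Only the conditions at the $m$ foreign links then remain to be met.

### B. From Circuits to Networks

**Definition III.1:** A **circuit** has *inputs* $x_1,\dots,x_m$ in stage 0 and *signals* in stages $1,\dots,D$. Inputs and signals are called variables. Each signal is the minimum of one or two *terms*. A term is a rational constant minus the sum of at most two distinct variables from earlier stages. We require the following.

(i) Each input occurs in exactly one term, and is the only variable there.

(ii) A signal defined by $t$ terms occurs in at most $3-t$ terms.

(iii) There are $m$ signals, the *outputs* $o_i$, that occur in no term. Each has two terms, one of which is the constant 1. We write $o_i=\min(1,-g_i(x))$ and say that the circuit computes $g$.

Any program built from rational constants, $+$, $-$, $\min$, $\max$ and multiplication by integers can be put in this form with polynomial overhead. A one-term signal may be used twice, so repeated negation supplies as many copies of a value as we need. A sum is $-(-u-v)$. A minimum is a two-term signal applied to $-u$ and $-v$, and $\max(u,v)=-\min(-u,-v)$. Integer multiples are obtained by doubling and adding.

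We *close* the circuit by giving each input two terms of its own:

$$x_i=\min(1,-o_i),\qquad\text{that is,}\qquad x_i=[g_i(x)]_{-1}^{1}. \tag{3}$$

Now take a native rule and a foreign rule that differ. Label the two MCRs of Definition II.3 as class 1 and class 2, so that the foreign split $(a_1,a_2)$ and the native split $(b_1,b_2)$ satisfy $a_1<b_1$ and $a_2>b_2$. Monotonicity gives two properties.

**(P1)** A foreign link that offers class 1 more than $a_1$ offers class 2 at least $a_2$.

**(P2)** A native link that offers class 2 more than $b_2$ offers class 1 at least $b_1$.

Choose integers $1=M_0\le M_1\le\dots\le M_D$ such that, for $x\in[-1,1]^m$, the terms of stage $d$ and their constants are at most $M_d$ in absolute value. Fix a rational $\kappa$ with $0<7\kappa<b_1-a_1=a_2-b_2$, and put

$$\epsilon=\kappa\Big/\sum_{d=0}^{D}M_d. \tag{4}$$

We can then choose rational $\lambda_d$ so that the intervals $I_d=[\lambda_d-3\epsilon M_d,\ \lambda_d+3\epsilon M_d]$ are placed as follows. The interval $I_0$ lies in $(a_1,b_1)$. The intervals $I_1,\dots,I_D$ are disjoint and lie in $(b_2,a_2)$ in increasing order.

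The network has one session for each variable, of class 1 for an input and class 2 for a signal. For a variable $s$ in stage $d$, put $\lambda_s=\lambda_d$. Its value $y_s$ is represented by the rate

$$r_s=\lambda_s+\epsilon y_s. \tag{5}$$

For each term $c-\sum_{t\in G}y_t$ of $s$, including the terms in (3), create a link. It carries $s$, its *owner*, and the sessions in $G$, its *guests*. Its capacity is $\lambda_s+\sum_{t\in G}\lambda_t+\epsilon c$, which exceeds the sum of their MCRs. The capacity constraint of this link reads

$$y_s\le c-\sum_{t\in G}y_t. \tag{6}$$

The $m$ links for the terms $-o_i$ in (3) are foreign. All other links are native.

**Theorem III.1:** For any two rules that differ and any circuit, this network has at most three links per route and three sessions per link. Its equilibrium rate vectors correspond one-to-one, through (5), to the solutions of (3).

Native links pass information only from lower rates to higher ones, so they can evaluate the circuit but cannot close it. Properties (P1) and (P2) allow a foreign link to carry one number from the end of the circuit back to its beginning.

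### C. The Cost of Finding an Equilibrium

**Theorem III.2:** Consider networks with rational data that mix any two distinct standard rules.

(i) With one foreign link, an exact equilibrium can be found in polynomial time. Such a network with $O(n)$ links can have $2^n$ equilibrium rate vectors.

(ii) With two foreign links, finding an exact equilibrium is PPAD-complete. Moreover, there is a constant $\delta>0$ for which it is PPAD-hard to find a vector that is within $\delta$, in every coordinate, of an equilibrium rate vector. This holds with MCRs 1 and 2, capacities at most 18, at most three links per route and at most three sessions per link.

## IV. Stochastic Approximation Algorithms

Let the capacity observed at step $k$ be $C_l+\omega_l(k)$, where the vectors $\omega(k)$ are i.i.d., bounded and of zero mean. Throughout, the gains are deterministic and positive, with $\sum_k\alpha_l(k)=\infty$ and $\sum_k\alpha_l(k)^2<\infty$. In particular, $\sum_k\alpha_l(k)\omega_l(k)$ converges almost surely. With link-dependent rules, the algorithm of [2] becomes the following.

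**Algorithm IV.1:** Start from any fixed $\eta(0)\in\prod_l[0,H_l]$. At step $k$:

1. Each session adopts the rate $r_s(\eta(k))$ given by (1).
2. Each link sets

$$\eta_l(k+1)=\left[\eta_l(k)+\alpha_l(k)\,\frac{C_l+\omega_l(k)-f_l(\eta(k))}{n_l}\right]_0^{H_l}.$$

**Theorem IV.1:** In each of the following cases, almost surely every limit point of $\eta(k)$ is an equilibrium.

(i) Every route has at most two links, the rules are arbitrary, and all links use the same gain sequence.

(ii) There is one foreign link, and the two rules are arbitrary. The native links use a common gain $\alpha(k)$, and the foreign link uses a gain $\beta(k)$ with $\beta(k)/\alpha(k)\to0$.

If, in addition, there are finitely many equilibrium rate vectors, the rates converge to one of them.

The argument in [2] orders the bottlenecks by their fair shares, and a mixed network has no such order. In case (i) we use a different property: a change at one link alters the total flow on the other links by no more than it alters that link's own flow. In case (ii) we use two time scales, in the manner of [5]. The native links track $R(\theta)$, and the foreign link is left with a scalar problem. The proof is in Appendix B.

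## V. Results for Two Example Networks

The following examples show that the restrictions in Theorem IV.1 are needed. Fix any two distinct standard rules and apply the construction of Section III-B with MCRs 1 and 2. Routes then have at most three links. The proofs are in Appendix C.

### A. One Foreign Link and a Common Gain

For odd $N$, consider the circuit

$$y_1=-x,\qquad y_2=-y_1,\qquad y_3=-y_1,\qquad y_4=-y_2-y_3,$$

$$y_j=-y_{j-1}\quad(5\le j<N),\qquad o=\min(1,-y_{N-1}).$$

It computes $g(x)=-2x$, so $x=0$ is the only solution of (3).

**Theorem V.1:** Let $N$ be sufficiently large. If all links use the same gain sequence and $\omega(k)$ has a density, then almost surely the rates produced by Algorithm IV.1 do not converge.

By Theorem IV.1(ii), slowing the foreign link makes the rates in this same network converge.

### B. Two Foreign Links

Consider the circuit with the following signals, where $i=1,2$:

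$$u_i=-x_i,\qquad v_i=-u_i,\qquad v_i'=-u_i,\qquad w_i=-v_i-v_i',$$

$$w_2'=-v_2-v_2',\qquad w_2''=-w_2,$$

$$q_1=\min(0,\tfrac12-w_2),\qquad q_2=\min(0,\tfrac12-w_2''),$$

$$e_1=-w_1-q_1,\qquad e_2=-w_1-w_2',$$

$$o_1=\min(1,-e_1-q_2),\qquad o_2=\min(1,-e_2).$$

Its network has 18 sessions and 24 links. The circuit computes

$$g_1=2x_1-\Delta(x_2),\qquad g_2=2x_1+2x_2, \tag{7}$$

where $\Delta(x)=\min(0,2x+\tfrac12)+\max(0,2x-\tfrac12)$.

For this network we also consider algorithms other than Algorithm IV.1. A *link controller* has a finite-dimensional state $\zeta$ and obeys

$$\zeta(k+1)=\Psi\big(\zeta(k),(r_s(k))_{s\in\mathcal S_l}\big),\qquad \eta_l(k)=\chi(\zeta(k)).$$

The maps $\Psi$ and $\chi$ are continuously differentiable near a rest state that gives the equilibrium value of $\eta_l$. The state may include filters and past measurements.

Call the controller of a saturated link **sound** if it has two properties. First, its rest state is linearly stable when the sessions bottlenecked elsewhere are held at their equilibrium rates. Second, when these held rates are changed slightly, the nearby rest state still saturates the link.

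**Theorem V.2:** This network has exactly one equilibrium.

(i) Suppose that $\omega(k)$ has a density. For every choice of gain sequences, which may differ from link to link, almost surely the rates produced by Algorithm IV.1 do not converge.

(ii) Suppose that there is no noise, the links that are unsaturated at the equilibrium stay at their ceilings, and the others run any sound controllers. Then the linearisation at the equilibrium has a real eigenvalue greater than 1.

## VI. Conclusion

The number of links that depart from a common MCR rule is the dimension of the fixed point problem that the network may have to solve. One such link can be accommodated by reducing its gain, although the equilibrium need no longer be unique. Two are enough to make the equilibrium hard to compute and impossible to stabilise with sound link controllers.

Our convergence results assume synchronous updates without propagation delays, and our negative results concern constructed networks. It would be useful to extend Theorem IV.1 to asynchronous updates, and to find other route structures on which rules can be mixed safely.

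## Appendix A: Proofs for Section III

When $\theta$ is fixed, let $\phi_s(p)$ be the minimum of $\phi(\mu_s,p)$ and the offers of the foreign links on the route of $s$. This function is continuous and nondecreasing, and $\phi_s(0)=\mu_s$. The rate $r_s$ is the minimum of $\phi_s(\eta_l)$ over the native links of $s$. A session with no native link has a fixed rate.

**Proof of Lemma III.1:** For existence we use water-filling. Raise all native parameters together from 0, and stop each one when its link saturates or it reaches its ceiling. The sessions through a stopped link keep their rates from then on. The result therefore satisfies Definition II.2 at every native link.

Suppose that two such choices $\eta,\eta'$ give rates $r\ne r'$. For each $s$ with $r_s\ne r_s'$, let

$$p_s=\max\{p:\phi_s(p)\le\min(r_s,r_s')\}.$$

Let $u$ minimise $p_s$, and assume without loss of generality that $r_u<r_u'$. Under $\eta$, the rate of $u$ is then set by a native link $l$. This link is saturated, and $\eta_l\le p_u$. Every $s\in\mathcal S_l$ with $r_s\ne r_s'$ satisfies

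$$r_s\le\phi_s(\eta_l)\le\phi_s(p_s)\le r_s'.$$

Hence $f_l(\eta')>f_l(\eta)=C_l$, a contradiction.

Finally, the conditions at the native links define a compact set of parameter vectors. So $R$ has a compact graph and is continuous. □

**Proof of Theorem III.1:** The bounds on routes and links follow from Definition III.1.

*Every equilibrium gives a solution.* Define the values $y_s$ by (5). By (6), each variable is at most each of its terms. In particular, $x_i\le1$ and $o_i\le1$. Bottlenecks are saturated, so a session that is bottlenecked at a link it owns satisfies its defining equation. It therefore suffices to show that no session is bottlenecked as a guest.

Consider an output at its foreign link. If this link is saturated, then $x_i=-o_i\ge-1$, so the input's rate exceeds $a_1$. By (P1), the link offers the output at least $a_2$. This exceeds the output's rate, because $o_i\le1$.

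Consider next an input at the native link where it is a guest, and let the owner $s$ be in stage $d$. If the link is saturated, then $y_s=c-x_i\ge-2M_d$, so $r_s>b_2$. By (P2), the link offers the input at least $b_1$, which exceeds its rate. It follows that $x_i=\min(1,-o_i)\in[-1,1]$.

For signals at native links we use induction on the stage $d\ge1$. Assume that all variables of earlier stages satisfy their equations. By (6), every variable of stage at most $d$ has value at most $M_d$. Suppose that a signal $j$ of stage $d$ is bottlenecked as a guest at a native link, whose owner $s$ is in stage $d'>d$.

All sessions on this link are of class 2 and receive the same offer, so none has a rate above $r_j$. Since $I_d$ lies below $I_{d'}$, we get $y_s<-3M_{d'}$. A second guest, if there is one, has value at most $M_d$. We have just seen this if its stage is at most $d$. If its stage is later, its rate is at most $r_j$, so its value is negative. Thus

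$$y_s+\sum_{t\in G}y_t<-3M_{d'}+2M_d\le c.$$

The link is not saturated, which is a contradiction. This completes the induction.

*Every solution gives an equilibrium.* Assign the rates (5). They satisfy (6), and each lies in the interval of its stage. Put every unsaturated link at its ceiling. At every saturated link, choose the parameter so that the owner is offered exactly its assigned rate.

Each guest of a saturated link is then offered strictly more than its assigned rate. For a signal at a native link, this follows from the order of the intervals. For an input it follows from (P2), and for an output from (P1). Every session owns a saturated link, so (1) returns the assigned rates. □

**Proof of Theorem III.2:** (i) Call the foreign link 0, and put

$$h(\theta)=C_0-\sum_{s\in\mathcal S_0}R_s(\theta). \tag{8}$$

This function is continuous, $h(0)>0$, and water-filling evaluates it in polynomial time. If $h(H_0)\ge0$, take $\theta=H_0$. Otherwise the equilibria correspond to the zeros of $h$.

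Specify a branch of each minimum and maximum in (1), and specify for each link whether it is saturated or at its ceiling. Each specification defines a rational polytope of equilibria by a system of polynomial size. The zero set of $h$ is thus a finite union of closed intervals. Their endpoints have denominators at most a computable bound $B$ with polynomially many bits.

Bisect, maintaining $h(a)>0\ge h(b)$, until $b-a<1/(2B^2)$. The smallest zero in $(a,b]$ is one of these endpoints, and continued fractions recover it.

For the second assertion, apply Theorem III.1 to the $n$th iterate of $x\mapsto1-2|x|$. It has a circuit of size $O(n)$ and $2^n$ fixed points in $[-1,1]$.

(ii) We use two known results about maps of a cube into itself that are given by programs with rational constants, $+$, $\max$ and multiplication by rationals. Finding an exact fixed point is in PPAD [6], and it is PPAD-hard in dimension two [14, Theorem 14]. The first result applies to (2) and gives membership.

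For hardness, let $F$ be such a map, rescaled to $[-1,1]^2$. Let $W$ be the product of the denominators of its multipliers. Then $WF$ can be computed with integer multipliers, by storing each intermediate value multiplied by the product of the denominators met so far. Put

$$g(x)=x+W(F(x)-x).$$

Since $F$ maps the square into itself, the solutions of (3) are exactly the fixed points of $F$. Theorem III.1 gives hardness of the exact problem. With the splits of Section II-B, all the intervals $I_d$ lie in $[3,6]$, so the capacities are at most 18.

To obtain a constant $\delta$, we add signals that display $x$ at many scales, as in Kitaev's phase estimation [10]. Let $\Lambda(t)=1-4\,\mathrm{dist}(t,\mathbb Z)$. For a number $n$ to be chosen, compute the *readouts*

$$x_i,\qquad \Lambda(2^jx_i),\qquad \Lambda(2^jx_i+\tfrac14),\qquad i=1,2,\quad 1\le j\le n.$$

They lie in $[-1,1]$. They have circuits of size polynomial in $n$, because $\Lambda$ has finitely many linear pieces on $[-2,2]$ and $\Lambda(2t)=2|\Lambda(t)|-1$.

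Place the $N$ signals constructed so far in separate stages. If the integer $c\ge1$ bounds their constants, then $M=3^Nc$ bounds their terms. Now double all the readouts $Q$ times, in parallel. Each doubling takes two stages, one to form two copies of $-y$ and one to form the negative of their sum. For the $j$th doubling we can use the bound $\max(M,2^j)$.

Choose $Q$, polynomially large, so that $2^Q\ge(N+2Q+1)M$. Then $\sum_dM_d\le5\cdot2^Q$, and (4) gives $\epsilon2^Q\ge\kappa/5$. Rates within $\delta$ of an equilibrium therefore determine its readouts to within $5\delta/\kappa$.

The map $t\mapsto(\Lambda(t),\Lambda(t+\frac14))$ is a bi-Lipschitz embedding of $\mathbb R/\mathbb Z$. So, for a small constant $\delta$, we know $x_i$ and each $2^jx_i \bmod 1$ to within $1/10$. If $2^jx_i$ is known to within $1/10$, then $2^{j+1}x_i$ is known to within $1/5$, and its residue improves this to $1/10$. By induction we obtain a point $\hat x$ of the square within $2^{-n}$ of a fixed point of $F$.

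The branches taken by the program for $F$ at $\hat x$ define a polygon on which $F$ is affine. Minimise $\|F(x)-x\|_\infty$ over this polygon. This is a linear program whose size is polynomial in that of $F$ and does not depend on $n$. Its value is at most $(1+\mathrm{Lip}\,F)2^{-n}$, so it is zero for a suitable polynomial $n$. An optimal point is then an exact fixed point of $F$. □

## Appendix B: Proof of Theorem IV.1

Consider the differential equation

$$\dot\eta_l=(C_l-f_l(\eta))/n_l, \tag{9}$$

projected onto $\prod_l[0,H_l]$. Its constant solutions are the equilibria. Call a solution *entire* if it is defined for all $t\in\mathbb R$. We use two known facts.

**(F1)** ([11, Section 5.3], [12, Section 5.2].) Let $z(k+1)$ be the projection onto a box of $z(k)+\alpha(k)\big(v(z(k))+\xi(k)+\xi'(k)\big)$. Suppose that $v$ is Lipschitz, $\alpha(k)\to0$, $\sum\alpha(k)=\infty$, $\sum\alpha(k)\xi(k)$ converges and $\xi'(k)\to0$. Then every limit point of $z(k)$ lies on an entire solution of the projected equation $\dot z=v(z)$.

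**(F2)** ([13, Chapter 4].) Suppose that a map of a compact subset of $\mathbb R^n$ into itself is nonexpansive in a polyhedral norm. Then every orbit converges to a periodic orbit, whose period is at most a number $P$ that depends only on the norm.

**Lemma B.1:** If every route has at most two links, every entire solution of (9) is constant.

*Proof:* Use the norm $\|\eta\|=\sum_ln_l|\eta_l|$. Let $K$ be a Lipschitz constant for the rules, and consider an Euler step for (9) of length $\tau\le1/K$.

Raise one coordinate $\eta_j$ by $a>0$. This raises $f_j$ by some $b\in[0,n_jKa]$. Each session through $j$ uses at most one other link, so the other flows rise by a total of at most $b$. The result of the Euler step therefore changes, in norm, by at most

$$n_j(a-\tau b/n_j)+\tau b=n_ja.$$

Changing one coordinate at a time shows that the step is nonexpansive. So is the projection, and hence so is the flow $\Phi_t$ of (9), which is the limit of the projected Euler scheme.

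Let $\eta(\cdot)$ be entire, and fix $t>0$. By compactness there are $i<j$, with $j-i$ arbitrarily large, for which $\eta(-it)$ and $\eta(-jt)$ are arbitrarily close. Applying $\Phi_{jt}$ shows that $\eta(0)$ is a limit point of its own orbit under $\Phi_t$. By (F2), $\Phi_{P!\,t}\,\eta(0)=\eta(0)$. Since $t$ is arbitrary, and the argument applies to every time shift of $\eta(\cdot)$, the solution is constant. □

The next lemma adapts the level-by-level argument of [2].

**Lemma B.2:** With $\theta$ fixed, every entire solution of (9) for the native links is constant.

*Proof:* Suppose that the set $V$ of sessions with nonconstant rates is not empty. For $s\in V$, let

$$p_s=\max\{p:\phi_s(p)\le\inf_tr_s(t)\}.$$

Let $u$ minimise $p_s$, and put $p=p_u$. Then $\phi_u(p)=\inf_tr_u(t)$, and $\phi_u(q)>\phi_u(p)$ for all $q>p$. Choose $t_0$ with $r_u(t_0)>\phi_u(p)$.

For each native link $l$ of $u$, define

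$$F_l(q)=\sum_{s\in\mathcal S_l\setminus V}r_s+\sum_{s\in\mathcal S_l\cap V}\phi_s(q).$$

At all times,

$$F_l(p)+r_u(t)-\phi_u(p)\ \le\ f_l(\eta(t))\ \le\ F_l(\eta_l(t)). \tag{10}$$

These links are of two kinds.

- If $F_l(p)<C_l$, choose $p'\in(p,H_l)$ with $F_l(p')<C_l$. By (10), $\dot\eta_l$ has a positive lower bound whenever $\eta_l\le p'$. Thus $\eta_l(t)>p'$ for all $t$, since otherwise the solution would leave the box in backward time.
- If $F_l(p)\ge C_l$, then $\eta_l$ is nonincreasing by (10). Thus $\eta_l(t)\ge\eta_l(t_0)>p$ for $t\le t_0$.

If all native links of $u$ are of the first kind, then $\inf_tr_u(t)>\phi_u(p)$, which is false. So some link $l$ is of the second kind. The two bounds together give a $c>0$ with $r_u(t)\ge\phi_u(p)+c$ for all $t\le t_0$. By (10), $\dot\eta_l\le-c/n_l$ on $(-\infty,t_0]$, which contradicts boundedness.

All the rates are therefore constant. Each $\eta_l$ then has a constant drift before projection, and such an entire solution in a bounded interval is constant. □

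**Proof of Theorem IV.1:** Case (i) follows from (F1) and Lemma B.1.

In case (ii), apply (F1) with the gain $\alpha(k)$. The increments of $\theta(k)=\eta_0(k)$ are $o(\alpha(k))$, so the limiting equation has $\dot\theta=0$. By Lemma B.2, every limit point satisfies Definition II.2 at the native links. With $h$ as in (8), Lemma III.1 gives

$$C_0-f_0(\eta(k))-h(\theta(k))\to0.$$

Let $\theta^*<H_0$ satisfy $h(\theta^*)>0$. We show that it is not a limit point of $\theta(k)$. Choose $a,c>0$ so that $\theta^*+5a<H_0$ and $h>2c$ on

$$I=\{\theta\in[0,H_0]:|\theta-\theta^*|\le4a\}.$$

From some index on, three things hold. Each step, before truncation, is smaller than $a$. Whenever $\theta(k)\in I$, we have $C_0-f_0>c$. Every sum of consecutive terms $\beta(k)\omega_0(k)/n_0$ is smaller than $a$ in absolute value.

The upper truncation is then inactive in $I$. Over any run of steps taken from $I$, the parameter increases by at least $(c/n_0)\sum\beta(k)-a$. An iterate within $a$ of $\theta^*$ must therefore leave $I$ through its upper end. Any return to $I$ is to a point above $\theta^*+3a$, so the iterates remain above $\theta^*+2a$ from then on. Hence $\theta^*$ is not a limit point.

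If $h(\theta^*)<0$, then $\theta^*>0$ and the symmetric argument applies. So every limit point is an equilibrium.

In both cases the increments of the rate vector tend to zero, so its set of limit points is connected. If this set is finite, it is a single point. □

## Appendix C: Proofs for Section V

Suppose that (3) has exactly one solution, and that at this solution each variable equals exactly one of its terms. Each session $s$ then owns exactly one saturated link $l(s)$. Let $G_s$ be the set of guests of that link.

By the proof of Theorem III.1, $l(s)$ is the only bottleneck of $s$. A standard rule is affine with positive slope wherever its offer exceeds the MCR. Let $\sigma_s\in\{1,2\}$ be this slope for $s$ at $l(s)$. It follows that the equilibrium $\eta^*$ is unique. Near $\eta^*$, and for large $k$, the deviations $\tilde y_s$ from the solution satisfy exactly

$$\tilde y_s(k+1)=\tilde y_s(k)-\gamma_s(k)\Big(\tilde y_s(k)+\sum_{t\in G_s}\tilde y_t(k)-\frac{\omega_{l(s)}(k)}{\epsilon}\Big), \tag{11}$$

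where $\gamma_s(k)=\sigma_s\alpha_{l(s)}(k)/n_{l(s)}$.

Nonconvergence to unstable points is classical for a common gain [16]. Since (11) is linear, a direct argument also covers unrelated gains.

**Lemma C.1:** In this situation, let $\omega(k)$ have a density. Suppose that, for every large $K$, the noise-free version of (11) has a solution on $k\ge K$ that does not tend to zero. Then almost surely the rates do not converge.

*Proof:* Work on the almost sure event that all the series $\sum\alpha_l(k)\omega_l(k)$ converge, and suppose that the rates converge. A link with limiting flow below $C_l$ has $\eta_l(k)\to H_l$. A link with limiting flow above $C_l$ would have $\eta_l(k)\to0$, which forces its flow below $C_l$. So every limit point is an equilibrium, and $\eta(k)\to\eta^*$. Hence, for some large $K$, equation (11) holds for all $k\ge K-1$ and $\tilde y(k)\to0$.

Fix $K$ and condition on all the noise except $\omega(K-1)$. The values at time $K$ from which (11) tends to zero form either the empty set or a translate of a proper subspace. The value produced by step $K-1$ of (11) has a density, so it lies in this set with probability zero. A union over $K$ completes the proof. □

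**Proof of Theorem V.1:** At $x=0$, each variable equals exactly one of its terms. With a common gain, the noise-free recursion is $\tilde y(k+1)=(I+\alpha(k)A)\tilde y(k)$ for a fixed matrix $A$. Put $\tau_s=n_{l(s)}/\sigma_s\in[1,3]$. The equations for an eigenvector of $A$ with eigenvalue $z$ are

$$(1+\tau_sz)\tilde y_s=-\sum_{t\in G_s}\tilde y_t.$$

Identifying $\tilde y_2$ with $\tilde y_3$ leaves a ring of $N$ variables. Since $N$ is odd, $z$ is an eigenvalue whenever

$$\Pi(z):=\prod_s(1+\tau_sz)=-2,$$

where the product is taken over the ring.

We use the usual phase argument for a negative feedback ring. For each $\xi\ge0$ there is a unique $\nu(\xi)>0$, continuous in $\xi$, at which the arguments of the factors of $\Pi(\xi+i\nu)$ add up to $\pi$. On this curve $\Pi$ is real and negative, and $|\Pi|\ge(1+\xi)^N\to\infty$ as $\xi\to\infty$. At $\xi=0$ we have $\nu\le\tan(\pi/N)$, so for large $N$,

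$$|\Pi|\le\big(1+9\tan^2(\pi/N)\big)^{N/2}<2.$$

Thus $A$ has an eigenvalue $z$ with positive real part. Since $|1+\alpha(k)z|\ge1$, the real or the imaginary part of the corresponding solution does not tend to zero. Lemma C.1 applies. □

**Proof of Theorem V.2:** By (7), the components of $g(x)-x$ are

$$U_1=x_1-\Delta(x_2),\qquad U_2=x_2+2x_1.$$

At a solution of (3), $U_i>0$ forces $x_i=1$, and $U_i<0$ forces $x_i=-1$.

If $x_1=1$, then $U_2>0$. So $x_2=1$ and $U_1=-\frac12$, a contradiction. If $x_2=1$, then $U_1<0$. So $x_1=-1$ and $U_2=-1$, again a contradiction. The cases $x_i=-1$ are symmetric.

A solution is therefore interior, with $x_2=-2x_1$ and $x_1=\Delta(x_2)$. Since $x_2\Delta(x_2)\ge0$, this gives $x=0$. There every variable is zero and equals exactly one of its terms. The equilibrium is thus unique.

(i) The bottlenecks of $q_1$ and $q_2$ have no guests, so the noise-free recursion preserves $\tilde q_1=\tilde q_2=0$. The seven variables

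$$x_1,\quad u_1,\quad v_1,\quad v_1',\quad w_1,\quad e_1,\quad o_1$$

then form a closed subsystem. Divide their deviations by $1,-1,1,1,-2,2,-2$ respectively, and call the results $z_s$. For $s\ne x_1$, equation (11) replaces $z_s$ by $(1-\gamma_s)z_s$ plus $\gamma_s$ times the average of its predecessors in the subsystem. For $x_1$ it gives

$$z_{x_1}(k+1)=(1-\gamma_{x_1}(k))\,z_{x_1}(k)+2\gamma_{x_1}(k)\,z_{o_1}(k).$$

Take $K$ so large that all $\gamma_s(k)\le1$ for $k\ge K$. If all seven values equal 1 at time $K$, they remain at least 1 from then on. Lemma C.1 applies.

(ii) The linearisation is block triangular, and the controllers at the bottlenecks of the same seven sessions form a diagonal block. Let $-T_{st}(z)$ be the transfer function from the rate of a guest $t$ to the rate of the owner $s$, with the link's own loop closed.

By the first property of a sound controller, $T_{st}$ has no pole in $|z|\ge1$. By the second, $T_{st}(1)=1$. A measurement affects the offers only at later steps, so $T_{st}(z)\to0$ as $z\to\infty$.

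There are two paths from $x_1$ back to itself, one through $v_1$ and one through $v_1'$, and each has six steps. The loop transfer function $T(z)$ is therefore a sum of two products of six functions $T_{st}$. It is real and continuous on $[1,\infty)$, with $T(1)=2$ and $T(z)\to0$ as $z\to\infty$. Hence $T(z_0)=1$ for some $z_0>1$. Passing the signal $\tilde x_1(k)=z_0^k$ around the loop gives a nonzero solution of the block, so $z_0$ is an eigenvalue. □

## References

[1] The ATM Forum, *Traffic Management Specification Version 4.0*, April 1996.

[2] S. P. Abraham and A. Kumar, "A Stochastic Approximation Approach for Max-Min Fair Adaptive Rate Control of ABR Sessions with MCRs", Proc. IEEE *INFOCOM*, 1998.

[3] S. P. Abraham and A. Kumar, "On a Distributed Stochastic Approximation Approach for Max-Min Fair Rate Control of Flows in Packet Networks", manuscript, Indian Institute of Science, 2004.

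[4] T. Bonald and J. Roberts, "Multi-Resource Fairness: Objectives, Algorithms and Performance", arXiv:1410.0782.

[5] V. S. Borkar, "Stochastic Approximation with Two Time Scales", *Systems and Control Letters* 29, 1997.

[6] K. Etessami and M. Yannakakis, "On the Complexity of Nash Equilibria and Other Fixed Points", *SIAM Journal on Computing* 39, 2010.

[7] P. B. Godfrey, M. Schapira, A. Zohar and S. Shenker, "Incentive Compatibility and Dynamics of Congestion Control", Proc. ACM *SIGMETRICS*, 2010.

[8] M. H. Kayali, H. M. Alnuweiri and V. C. M. Leung, "Interoperability among Explicit Rate Congestion Control Algorithms for ABR Service in ATM Networks", conference paper.

[9] S. Kintali, L. J. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng, "Reducibility Among Fractional Stability Problems", arXiv:0904.1435.

[10] A. Yu. Kitaev, "Quantum Measurements and the Abelian Stabilizer Problem", arXiv:quant-ph/9511026.

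[11] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[12] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[13] B. Lemmens and R. Nussbaum, *Nonlinear Perron-Frobenius Theory*, Cambridge University Press, 2012.

[14] R. Mehta, "Constant Rank Bimatrix Games are PPAD-hard", arXiv:1402.3350.

[15] A. Niederlinski, "A Heuristic Approach to the Design of Linear Multivariable Interacting Control Systems", *Automatica* 7, 1971. (The steady-state gain argument in the proof of Theorem V.2(ii) goes back to this paper.)

[16] R. Pemantle, "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations", *Annals of Probability* 18, 1990.

[17] A. Tang, J. Wang, S. H. Low and M. Chiang, "Equilibrium of Heterogeneous Congestion Control: Existence and Uniqueness", *IEEE/ACM Transactions on Networking* 15, 2007.

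[18] B. Vandalore, S. Fahmy, R. Jain, R. Goyal and M. Goyal, "General Weighted Fairness and its Support in Explicit Rate Switch Algorithms", *Computer Communications* 23, 2000.

[19] H. P. Young, "On Dividing an Amount According to Individual Claims or Liabilities", *Mathematics of Operations Research* 12, 1987.
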